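\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RE}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

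\title{Gaussian equivalence for CNN with global max pooling:\\
critical receptive fields and critical widths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the functional Gaussian limit of a wide convolutional network
with global max pooling is uniform in the number $N$ of pixels. Our networks are
bias-free ReLU networks of constant width, with stride-one convolutions and
pixel values in $[1,2]$. The weights have four moments, and the first layer
satisfies a density condition and an overlap condition. Suppose that each pooled
neuron sees $d\ge2$ input entries. Then convergence is uniform in $N$ if and
only if $d\le4$ for one convolutional layer, and if and only if $d\le3$ for two
or more. For $d\ge6$, respectively $d\ge5$, and at least one dense hidden layer,
the number of channels needed is $\exp(N^{\beta+o(1)})$, with an explicit
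$\beta\in(0,2/3)$. One layer of $3\times3$ filters on greyscale images gives
$\beta=4/9$. The lower bounds hold in particular for Gaussian weights.
\end{abstract}

\noindent\textbf{Keywords:} convolutional neural network; max pooling; Gaussian
process; functional central limit theorem; metric entropy.

\noindent\textbf{MSC2020:} Primary 60F17; 60G15. Secondary 68T07.

\medskip

Randomly initialized neural networks approach Gaussian processes as their width
grows. For fully connected networks the convergence takes place in the space of
continuous functions \cite{Hanin}, and upper bounds on the error are known both
at finitely many inputs \cite{Celli} and at the functional level
\cite{BGRS,EMS,FHMNP,WAG}.

For convolutional neural networks (CNNs), finite-dimensional limits were obtained
in \cite{GRA,Novak}, and for non-Gaussian weights in \cite{GY}. Bassetti and De
Palma \cite{BD} recently proved functional convergence for a class of CNNs that
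includes max pooling. Their theorem keeps the image size fixed, and asks for more
moments of the weights than there are entries in the image. However, a CNN with
global pooling applies the same weights to images of every size. One may
therefore hope that the image size enters only through the tightness criterion
used in the proof, and that the convergence is uniform in it.

We show exactly when this improvement is possible for bias-free ReLU networks
with global max pooling and pixel values in $[1,2]$, under
Assumptions~\ref{A1} and~\ref{A2} below. The answer, Theorem~\ref{thm:uniform},
depends on the size of the receptive field and on whether the pooling is preceded
by one convolution or by several. On greyscale images, one layer of $2\times2$
filters gives uniform convergence. Adding a layer of $1\times1$ filters destroys
it, and so does passing to $3\times3$ filters. Theorem~\ref{thm:width} measures
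the failure. Strictly beyond the critical size, and in the presence of a dense
hidden layer, the width must be a stretched exponential of the number of pixels.
We identify the exponent by matching lower and upper bounds.

Max pooling turns an image into a set of patches, and the proofs rest on the
metric entropy of these sets as seen by the network. We bound it from above by
convexity. We bound it from below through an estimate, with no logarithmic loss,
on the gap between the two largest pre-activations. The lower bound on the width
then compares a small ball probability with the number of weights. The upper
bound combines a low-rank approximation of the limit with Lindeberg's method.

Section~\ref{sec:setup} contains the model and the statements, and
Section~\ref{sec:proofs} the proofs.

\section{Max-pooling networks and Gaussian equivalence}\label{sec:setup}

An image has $C_0$ channels and $N$ pixels, arranged in a cube of
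$\mathbb Z^\nu$. The input set is $\CX_N=[1,2]^{C_0\times N}$. The network has
$L$ hidden layers with $n$ channels each. The first $k$ of them, $1\le k\le L$,
are convolutional, with stride one and no padding. Their masks
$\CM_0,\dots,\CM_{k-1}$ are boxes in $\mathbb Z^\nu$, and $M_\ell=|\CM_\ell|$.
With $\sigma(t)=\max(t,0)$, set
\[
h^{(1)}_{c,i}(x)=\frac1{\sqrt{C_0M_0}}\sum_{c',m}W^{(0)}_{m,c',c}\,x_{c',i+m},
\qquad
h^{(\ell+1)}_{c,i}=\frac1{\sqrt{nM_\ell}}\sum_{c',m}W^{(\ell)}_{m,c',c}\,
\sigma\bigl(h^{(\ell)}_{c',i+m}\bigr)\quad(1\le\ell<k).
\]
Global max pooling and the dense layers are given by
\[
\phi^{(k)}_c=\max_i\sigma\bigl(h^{(k)}_{c,i}\bigr),\qquad
h^{(\ell+1)}_c=\frac1{\sqrt n}\sum_{c'=1}^nW^{(\ell)}_{c',c}\,\phi^{(\ell)}_{c'},
\qquad \phi^{(\ell+1)}_c=\sigma\bigl(h^{(\ell+1)}_c\bigr)\quad(k\le\ell\le L).
\]
The output is $F_n=h^{(L+1)}_1$. This is a special case of the architecture in
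\cite{BD}. The receptive field of layer $\ell\le k$ is the box
$\CR_\ell=\CM_0+\dots+\CM_{\ell-1}$, so a pooled neuron depends on
\[
d=C_0|\CR_k|
\]
input entries. We only consider images that contain a translate of $\CR_k$.

\begin{assumption}[Architecture]\label{A1}
The numbers $\nu,C_0,k,L$ and the masks are fixed, and $d\ge2$. In each
coordinate direction in which $\CR_k$ has side at least two, so has $\CM_0$.
\end{assumption}

\begin{assumption}[Weights]\label{A2}
The weights are independent, and their law depends only on the layer. They have
mean zero, variance one and a finite fourth moment. The law of the first layer
has a bounded density, which is bounded away from zero near the origin.
\end{assumption}

Other variances would only multiply the output by a constant.

The limit process of \cite{BD} takes the following form here. Let $d_0=C_0M_0$,
let $w\in\RE^{d_0}$ be a first-layer filter, and put
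$g^{(1)}(p)=d_0^{-1/2}w\cdot p$. For $1\le\ell<k$, let $g^{(\ell+1)}$ be the
centered Gaussian field on $\RE^{C_0\times\CR_{\ell+1}}$ with covariance
\begin{equation}\label{eq:rec}
\frac1{M_\ell}\sum_{m\in\CM_\ell}
\E\Bigl[\sigma\bigl(g^{(\ell)}(p|_{m+\CR_\ell})\bigr)\,
\sigma\bigl(g^{(\ell)}(q|_{m+\CR_\ell})\bigr)\Bigr].
\end{equation}
Write $g=g^{(k)}$. The \emph{patches} of $x$ are its restrictions to the
translates of $\CR_k$. They form a set $S(x)\subset[1,2]^d$. Define
\[
\Phi(x)=\max_{p\in S(x)}\sigma(g(p))\in L^2(\PP),\qquad
R(x,y)=\frac{\langle\Phi(x),\Phi(y)\rangle}{\|\Phi(x)\|\,\|\Phi(y)\|}\in[0,1].
\]
The limit of $F_n$ is the centered Gaussian process $U$ with covariance
\begin{equation}\label{eq:kernel}
2^{k-L}\,\|\Phi(x)\|\,\|\Phi(y)\|\;\kappa_*(R(x,y)),
\end{equation}
where $\kappa_*$ is the $(L-k)$-fold composition of the arc-cosine kernel
$\kappa(t)=\pi^{-1}\bigl(\sqrt{1-t^2}+t(\pi-\arccos t)\bigr)$ of \cite{CS}.
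We compare the two processes through
\[
\DD(n,N)=\sup_\varphi\bigl|\E\varphi(F_n)-\E\varphi(U)\bigr|\in[0,1],
\]
where $\varphi:C(\CX_N)\to[0,1]$ is $1$-Lipschitz for the sup norm. For fixed
$N$, weak convergence in $C(\CX_N)$ is equivalent to $\DD(n,N)\to0$.

\subsection{Gaussian equivalence uniformly in the image size}

Both theorems are governed by the exponent
\[
\gamma=\frac{d-1}{s},\qquad\text{where } s=2 \text{ if } k=1
\quad\text{and}\quad s=\tfrac32\text{ if } k\ge2 .
\]

\begin{theorem}[Critical receptive field]\label{thm:uniform}
Under Assumptions~\ref{A1} and~\ref{A2},
\[
\lim_{n\to\infty}\sup_N\DD(n,N)=0
\quad\Longleftrightarrow\quad \gamma<2
\quad\Longleftrightarrow\quad
\begin{cases}d\le4&\text{if }k=1,\\ d\le3&\text{if }k\ge2.\end{cases}
\]
If $\gamma\ge2$, then $\liminf\DD(n,N)>0$ whenever $n\to\infty$ and
$N/n\to\infty$.
\end{theorem}

\subsection{The number of channels beyond the critical size}

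For $\gamma\ge2$ set
\[
\lambda=\min\Bigl\{\frac23,\;2-\frac4\gamma\Bigr\},\qquad
\beta=\frac{\lambda\gamma}{\gamma+2}.
\]

\begin{theorem}[Critical width]\label{thm:width}
Let Assumptions~\ref{A1} and~\ref{A2} hold with $L>k$. Let $n=n(N)$ and
$N\to\infty$.
\begin{itemize}
\item[(i)] If $\gamma>2$, there is $a>0$ such that $n\le\exp(aN^\beta)$ implies
$\DD(n,N)\to1$.
\item[(ii)] If $\gamma\ge2$ and $n\ge\exp(N^{\beta+\eta})$ for some fixed
$\eta>0$, then $\DD(n,N)\to0$.
\end{itemize}
\end{theorem}

On greyscale images, one layer of $3\times3$ filters has $\gamma=4$ and
$\beta=4/9$. Two such layers have $\gamma=16$ and $\beta=16/27$.

\begin{remark}[Comparison with earlier results]
Theorem~1.4 of \cite{BD} gives $\DD(n,N)\to0$ for fixed $N$, when the weights
have a moment of order $q>\max(2,C_0N)$. For $\gamma<2$,
Theorem~\ref{thm:uniform} makes this uniform in $N$ with four moments. For
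$\gamma\ge2$ no moment assumption can do so, since Gaussian weights satisfy
Assumption~\ref{A2}.

When $k=L=1$, the output is a sum of i.i.d.\ terms indexed by support functions
of convex sets. In that case the threshold $d\le4$ is essentially the classical
entropy estimate of Dudley \cite{Dudley} and Bronshtein \cite{Br}. The
contributions of this paper are the deep case, where the threshold changes, and
Theorem~\ref{thm:width}.
\end{remark}

\begin{remark}[Scope]
The lower bounds pass to every compact input set containing $\CX_N$, such as
$[0,2]^{C_0\times N}$. The upper bounds use that pixel values stay away from
zero. For $\gamma=2$ and $L>k$, we only place the critical width between order
$N$ and $\exp(N^{o(1)})$.
\end{remark}

\section{Proofs}\label{sec:proofs}

Subsections~\ref{sec:reg} and~\ref{sec:unif} give the entropy bound and the
uniform convergence. Subsection~\ref{sec:gap} constructs the images used for the
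lower bounds of Subsection~\ref{sec:lower}. Subsections~\ref{sec:rank}
and~\ref{sec:upper} prove Theorem~\ref{thm:width}(ii).

The letters $A$ and $a$ denote positive constants, independent of $n$ and $N$,
that may change from line to line. Entropy means the logarithm of a covering
number. We use symmetrization, contraction, Dudley's bound, Sudakov's minoration,
Gaussian concentration and Anderson's inequality as in \cite{LT}. We use the
Sudakov--Fernique inequality for Gaussian vectors with the same mean
\cite[Theorem~2.2.3]{AT}. We also need three more specific facts.
\begin{itemize}
\item[(F1)] Uniformly bounded, uniformly Lipschitz convex functions on a cube of
$\RE^D$ have $\eps$-entropy $O(\eps^{-D/2})$ in the sup norm \cite{Br}.
\item[(F2)] An $n\times n$ matrix of i.i.d.\ centered entries with finite fourth
moment has expected operator norm $O(\sqrt n)$ \cite{La}.
\item[(F3)] Let $d_0\ge2$ and let $\omega$ be uniform on $\mathbb S^{d_0-1}$.
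On spherical harmonics of even degree $j$, the kernel
$\E[\sigma(\omega\cdot u)\sigma(\omega\cdot u')]$ has eigenvalue of order
$(1+j)^{-d_0-2}$ \cite[Appendix~D]{Bach}. Hence the even functions of
$H^{(d_0+2)/2}(\mathbb S^{d_0-1})$ embed continuously in its reproducing kernel
Hilbert space.
\end{itemize}

Let $D=d-1$ and $Q=[1,2]^d$. We write $p=p_1\cdot(1,\theta(p))$ and call
$\theta(p)$ the \emph{direction} of $p$. For $p\in Q$ it lies in
$\Theta=[1/2,2]^D$. For $\ell\le k$, the neuron $h^{(\ell)}_{c,i}$ is a function
$h^{(\ell)}_c$ of $x|_{i+\CR_\ell}$, and this function does not depend on $i$ or
$N$. Both $h^{(\ell)}_c$ and $g^{(\ell)}$ are positively homogeneous of degree
one. The quantities $F_n$, $\Phi$ and $U$ depend on $x$ only through $S(x)$, and
the same formulas define them on the family $\CS$ of all finite nonempty subsets
of $Q$. Finally, $\CF_\ell$ is the $\sigma$-field generated by
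$W^{(0)},\dots,W^{(\ell-1)}$.

\subsection{Regularity and entropy bounds}\label{sec:reg}

Let $f$ map a cube $[1/4,4]^{d'}$ into a Hilbert space, and put
$\Delta_u^2f(p)=f(p+u)-2f(p)+f(p-u)$. For $0<\alpha\le1<r\le2$ and
$0\le t_0\le1$, let $[f]_{\alpha,r,t_0}$ be the least $B$ such that, on the cube,
\[
|f(p)|\le B,\qquad |f(p+u)-f(p)|\le B|u|^\alpha,\qquad
|\Delta^2_uf(p)|\le B(|u|\vee t_0)^r .
\]
We record three properties. First, iterating the identity
$2(f(p+u)-f(p))=f(p+2u)-f(p)-\Delta_u^2f(p+u)$ along coordinate directions gives
\begin{equation}\label{eq:lip}
|f(p)-f(q)|\le A[f]_{\alpha,r,t_0}\,(|p-q|+t_0).
\end{equation}
Second, let $X(p)=\langle\xi,f(p)\rangle$, where $\xi$ is a Rademacher or
standard Gaussian sequence. Then
\begin{equation}\label{eq:chain}
\E\,[X]_{\alpha',r',t_0}^4\le A\,[f]^4_{\alpha,r,t_0}
\qquad(\alpha'<\alpha,\ r'<r).
\end{equation}
Indeed, suppose $[f]_{\alpha,r,t_0}=1$ and $t_0\le t\le1$. The set
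$\{\Delta_u^2f(p):|u|\le t\}$ has radius at most $t^r$ and covering numbers at
most $(A/\eps)^A$. By Dudley's bound, $\sup_{p,|u|\le t}|\Delta_u^2X(p)|$ has
$L^4$ norm at most $At^r\sqrt{\log(2/t)}$. First differences are treated in the
same way, and one sums over dyadic $t$. Third, for real $f$,
\begin{equation}\label{eq:relu}
|\Delta^2_u(\sigma\circ f)(p)|\le|\Delta_u^2f(p)|+2e\,\one\{|f(p)|\le e\},
\qquad e=\max_\pm|f(p\pm u)-f(p)|,
\end{equation}
because the three values of $f$ have the same sign when $|f(p)|>e$.

\begin{proposition}[Regularity of the pre-activations]\label{prop:reg}
\leavevmode
\begin{itemize}
\item[(i)] For $1<r<s$, the variable $[g]_{1/2,r,0}$ has a finite fourth moment.
It has Gaussian tails if $k\ge2$.
\item[(ii)] There are $\alpha>0$ and $r_0\in(1,2]$, with $r_0=2$ if $k=1$, such
that $\Lambda_c=[h^{(k)}_c]_{\alpha,r_0,1/n}$ satisfies
$n^{-1}\sum_c\Lambda_c^4=O_\PP(1)$.
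\end{itemize}
\end{proposition}

\begin{proof}
For $k=1$ the functions are linear and both claims are clear. Let $k\ge2$. By
Assumption~\ref{A2}, uniformly on the cube,
\begin{equation}\label{eq:anti}
\PP(|g^{(1)}(p)|\le t)\le At,\qquad \PP(g^{(1)}(p)\ge a)\ge a .
\end{equation}
In particular, every $g^{(\ell)}$ has variance bounded below. By \eqref{eq:rec},
it is also Lipschitz as a map into $L^2$.

(i) Write $w=(w_1,w')$ and let $|u|\le1/8$. The event
$|w\cdot p|\le|w\cdot u|$ forces $|w|\le A|w'|$, and it confines $w_1$ to an
interval of length $A|u||w'|$. So for $f=g^{(1)}$ the last term of
\eqref{eq:relu} has second moment at most $A|u|^3\E|w'|^3$. For $f=g^{(\ell)}$
with $\ell\ge2$, we have $e\le|u|\log(1/|u|)$ outside an event whose probability
decays faster than every power of $|u|$. The second moment is then at most
$A|u|^3\log^3(1/|u|)$. By \eqref{eq:rec} and induction,
$\E|\Delta_u^2g(p)|^2\le A|u|^{2r}$ for every $r<3/2$. Now apply
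\eqref{eq:chain} and Gaussian concentration.

(ii) Let $\alpha_\ell=2^{-\ell-3}$. At layer $\ell$, write $h_c=h_c^{(\ell)}$ and
$\Lambda_c=[h_c]_{\alpha_\ell,1+\alpha_\ell,1/n}$. We prove two claims by
induction on $\ell$. The first is $n^{-1}\sum_c\Lambda_c^4=O_\PP(1)$. The second
is that, with probability tending to one,
\begin{equation}\label{eq:freq}
\frac1n\#\{c:|h_c(p)|\le\sqrt t\}\le At^{1/4},\qquad
\frac1n\sum_c\sigma(h_c(p))^2\ge a
\end{equation}
for all $t\ge1/n$ and all $p$ in the grid of mesh $1/(4n)$.

For $\ell=1$ the first claim is clear. The second follows from \eqref{eq:anti}:
by Hoeffding's inequality, the frequencies of polynomially many events are all
within $n^{-1/4}$ of their probabilities, and it suffices to take $t$ dyadic.

Assume both claims at layer $\ell$. Given $\CF_\ell$, the channels of the next
layer are i.i.d. With probability tending to one, at all grid points they have
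conditional variance at least $a$, and their Lyapunov ratio is at most
$An^{-3/2}\sum_c\Lambda_c^3=O_\PP(n^{-1/2})$. The Berry--Esseen theorem gives
\eqref{eq:anti} for them up to this error. Hoeffding's inequality then gives
\eqref{eq:freq} at layer $\ell+1$.

For the first claim, let $p$ be arbitrary and $t=|u|\vee n^{-1}$. By
\eqref{eq:lip}, the quantity $e$ in \eqref{eq:relu} for $f=h_c$ is at most
$A\Lambda_ct$. If $|h_c(p)|\le e$, then either $\Lambda_c\ge at^{-1/2}$, or
$|h_c|\le\sqrt t$ at the grid point nearest to $p$. By Markov's inequality and
\eqref{eq:freq}, the fraction of such $c$ is at most $B_nt^{1/4}$. Here
$B_n=O_\PP(1)$ is $\CF_\ell$-measurable and does not depend on $p$ or $u$.

Fix $m\in\CM_\ell$, put $W_c=W^{(\ell)}_{m,c,1}$, and let
$f(p)=n^{-1/2}(W_c\sigma(h_c(p)))_{c\le n}$. By \eqref{eq:relu} and
Cauchy--Schwarz,
\[
|\Delta_u^2f(p)|^2\le A\Bigl(\frac1n\sum_cW_c^4\Lambda_c^4\Bigr)^{1/2}
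\bigl(t^{2+2\alpha_\ell}+B_n^{1/2}t^{2+1/8}\bigr).
\]
Since $\alpha_\ell\le1/16$, we obtain
$[f]^4_{\alpha_\ell,1+\alpha_\ell,1/n}\le A(1+B_n)\,n^{-1}\sum_cW_c^4\Lambda_c^4$.
Symmetrize, apply \eqref{eq:chain}, and sum over $m$. This shows that
$[h_1^{(\ell+1)}]_{\alpha_{\ell+1},1+\alpha_{\ell+1},1/n}$ has conditional fourth
moment $O_\PP(1)$. The conditional Markov inequality completes the induction.
\end{proof}

For $f:\Theta\to\RE$ and $S\in\CS$, put
\[
\Pi_f(S)=\max_{p\in S}p_1\,\sigma(f(\theta(p))),\qquad
\rho(S,S')=\sup_{\|f\|_{C^2(\Theta)}\le1}|\Pi_f(S)-\Pi_f(S')| .
\]
By homogeneity, $\Phi=\Pi_{g(1,\cdot)}$ and
$\phi_c^{(k)}=\Pi_{h_c^{(k)}(1,\cdot)}$.

\begin{lemma}[Entropy of max pooling]\label{lem:entropy}
For $\eps\le1$, the $\eps$-entropy of $(\CS,\rho)$ is at most
$A\eps^{-D/2}\log(2/\eps)$. Moreover, for $f:[1/4,4]^D\to\RE$,
\[
|\Pi_f(S)-\Pi_f(S')|\le A[f]_{\alpha,r,t_0}\bigl(\rho(S,S')^{1/2}\vee t_0\bigr)^r .
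\]
\end{lemma}

\begin{proof}
For dyadic $t\in[\eps,2]$, let $u_{S,t}$ be the pointwise supremum of all $f$
with $\|f\|_{C^2}\le1$ and $\Pi_f(S)\le t$. Then $\Pi_{u_{S,t}}(S)\le t$. The
functions $u_{S,t}+A|\theta|^2$ are convex, uniformly bounded and uniformly
Lipschitz. By (F1), $\CS$ splits into $\exp(A\eps^{-D/2}\log(2/\eps))$ classes
within which each $u_{S,t}$ is determined up to $\eps$.

Let $S,S'$ be in the same class and let $\|f\|_{C^2}\le1$. Put
$\mu=\Pi_f(S)\vee2\eps$ and take a dyadic $t\in(\mu/2,\mu]$. Then
$(t/\mu)f\le u_{S,t}\le u_{S',t}+\eps$, so $(t/\mu)\Pi_f(S')\le t+2\eps$. Hence
$\Pi_f(S')\le\Pi_f(S)+6\eps$. By symmetry $\rho(S,S')\le6\eps$, which proves the
first claim.

For the second, let $[f]_{\alpha,r,t_0}=1$ and $t_0\le t\le1/4$. Let $f_t$ be the
convolution of $f$ with an even mollifier of radius $t$. The second derivatives
of the mollifier are even and have integral zero. Therefore
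$|f-f_t|\le t^r$ on $\Theta$ and $\|f_t\|_{C^2(\Theta)}\le At^{r-2}$. It follows
that $|\Pi_f(S)-\Pi_f(S')|\le4t^r+At^{r-2}\rho(S,S')$. Take
$t=\rho(S,S')^{1/2}\vee t_0$; the claim is trivial if this exceeds $1/4$.
\end{proof}

Proposition~\ref{prop:reg}(i) and Lemma~\ref{lem:entropy} show that
\begin{equation}\label{eq:entPhi}
\text{the $\eps$-entropy of $\Phi(\CS)$ in $L^2$ is $O(\eps^{-\gamma'})$ for
every $\gamma'>\gamma$.}
\end{equation}
For a centered Gaussian pair, the identity $2\sigma(t)=t+|t|$ gives
\begin{equation}\label{eq:split}
4\,\E[\sigma(X)\sigma(Y)]=\E[XY]+\E[|X||Y|].
\end{equation}
So $\E(\sigma(X)-\sigma(Y))^2$ lies between $\frac14\E(X-Y)^2$ and $\E(X-Y)^2$.
Using also \eqref{eq:lip} and \eqref{eq:anti}, we get
\begin{equation}\label{eq:metric}
\|\Phi(x)\|\asymp1,\qquad
\|U(x)-U(y)\|_{L^2}\asymp\|\Phi(x)-\Phi(y)\|\le A\|x-y\|_\infty .
\end{equation}
In particular $U$ has continuous paths on $\CX_N$.

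By (F2), the map $\phi^{(k)}\mapsto\phi^{(L)}$ on $\RE^n$ has Euclidean Lipschitz
constant $O_\PP(1)$. The vector of output weights has norm $O_\PP(\sqrt n)$.
Hence Proposition~\ref{prop:reg}(ii) and \eqref{eq:lip} give, simultaneously for
all $N$ and all $x,y\in\CX_N$,
\begin{equation}\label{eq:lipF}
|F_n(x)-F_n(y)|\le O_\PP(\sqrt n)\,\bigl(\|x-y\|_\infty+n^{-1}\bigr).
\end{equation}

\subsection{Uniform convergence below the critical size}\label{sec:unif}

\begin{proof}[Proof of Theorem~\ref{thm:uniform} for $\gamma<2$]
Let $\bar\rho=\rho^{r_0/2}$. If $k=1$, then $D\le3$ and $r_0=2$. If $k\ge2$, then
$D\le2$ and $r_0>1$. In both cases $D/r_0<2$, so $(\CS,\bar\rho)$ has a finite
entropy integral by Lemma~\ref{lem:entropy}. The same lemma gives
\[
|\phi_c^{(k)}(S)-\phi_c^{(k)}(S')|\le A\Lambda_c\bigl(\bar\rho(S,S')+n^{-1}\bigr).
\]
Let $\CS_n$ be a maximal $n^{-1}$-separated subset of $(\CS,\bar\rho)$. As in
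\eqref{eq:lipF}, moving $S$ to the nearest point of $\CS_n$ changes $F_n$ by
$O_\PP(n^{-1/2})$, uniformly in $S$. On $\CS_n$ the term $n^{-1}$ can be dropped.

Let $k\le\ell\le L$, and let $V_c$ be i.i.d., centered and independent of
$\CF_\ell$. We claim that
\begin{equation}\label{eq:peel}
\E\Bigl[\max_{\CS_n}\Bigl|\frac1{\sqrt n}\sum_cV_c\phi_c^{(\ell)}\Bigr|
\;\Big|\;\CF_k\Bigr]\le A\|V_1\|_{L^2}\Bigl(\frac1n\sum_c\Lambda_c^2\Bigr)^{1/2}.
\end{equation}
For $\ell=k$ this follows from symmetrization and Dudley's bound. For $\ell>k$,
symmetrization and contraction replace the sum, at the cost of a factor $4$, by
\[
\frac1{\sqrt n}\sum_c\xi_cV_ch_c^{(\ell)}
=\frac1{\sqrt n}\sum_{c'}V'_{c'}\phi_{c'}^{(\ell-1)},\qquad
V'_{c'}=\frac1{\sqrt n}\sum_c\xi_cV_cW^{(\ell-1)}_{c',c},
\]
with Rademacher signs $\xi_c$. Given $\xi$ and $V$, the $V'_{c'}$ are i.i.d.,
centered and independent of $\CF_{\ell-1}$, with variance $n^{-1}\sum_cV_c^2$.
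Thus \eqref{eq:peel} follows by induction.

Write each output weight as a bounded centered variable plus a centered remainder
of small variance. By \eqref{eq:peel}, the remainders contribute little to $F_n$,
uniformly on $\CS_n$. Given $\CF_L$, the bounded parts contribute a process with
sub-Gaussian increments for the metric $O_\PP(1)\bar\rho$. By Dudley's bound,
$F_n$ is therefore asymptotically $\bar\rho$-equicontinuous in probability.

The finite-dimensional distributions converge to those of $U$ by
\cite[Theorem~1.6]{BD}. For continuous patch operators of linear growth, that
theorem needs only a moment of order $q>2$. We apply it with a list of patches as
the input. Hence $F_n$ converges weakly to $U$ in $\ell^\infty(\CS)$, and also in
the bounded Lipschitz distance \cite[Sections~1.5 and~1.12]{VW}. The map
$f\mapsto f\circ S$ into functions on $\CX_N$ is $1$-Lipschitz for every $N$, so
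$\sup_N\DD(n,N)\to0$.
\end{proof}

\subsection{Gaps between maxima and a two-scale family of images}\label{sec:gap}

Call a centered Gaussian field $\zeta$ a \emph{component} of another one if the
latter is, in law, the sum of $\zeta$ and an independent centered Gaussian field.

Suppose $k\ge2$. For $z\in\CM_1+\dots+\CM_{k-1}$, let
$p^z=p_1^z\cdot(1,\theta^z(p))$ be the restriction of $p$ to $z+\CM_0$. By
Assumption~\ref{A1}, $d_0\ge2$ and these windows are connected through their
overlaps. Every ratio of entries of $p$ is thus a product of ratios taken within
windows, and
\begin{equation}\label{eq:connect}
\sum_z|\theta^z(p)-\theta^z(q)|\asymp|\theta(p)-\theta(q)|,\qquad p,q\in Q.
\end{equation}
Let $\psi$ be the convolution of $\prod_i(1-|y_i|)_+$, $y\in\RE^{d_0-1}$, with an
even nonnegative mollifier of small support. Then $\psi$ is smooth, compactly
supported and positive on $[-\frac12,\frac12]^{d_0-1}$. Its integer translates
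satisfy $\sum_j\psi(y-j)=1$ and $\sum_jj\,\psi(y-j)=y$. With i.i.d.\ standard
Gaussians $Z_j^z$, define
\[
\zeta_\delta(p)=\sum_zp_1^z\sum_{j\in\mathbb Z^{d_0-1}}
Z^z_j\,\psi\bigl(\theta^z(p)/\delta-j\bigr),\qquad 0<\delta\le1 .
\]

\begin{lemma}[Rough components]\label{lem:rough}
Let $k\ge2$. There is $a_0>0$ such that $a_0\delta^{3/2}\zeta_\delta$ is a
component of $g$ on the cone generated by $Q$, for every $\delta\le1$. Moreover,
uniformly in $\delta$ and in $p,q\in Q$,
\begin{equation}\label{eq:incr}
\E(\zeta_\delta(p)-\zeta_\delta(q))^2\asymp
|p-q|^2+\min\{1,\delta^{-2}|\theta(p)-\theta(q)|^2\}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:rec} and \eqref{eq:split}, the covariance of $g$ dominates
$a\sum_z\E[\sigma(w\cdot p^z)\sigma(w\cdot q^z)]$ in the positive semidefinite
order. By homogeneity and the lower bound on the density, we may replace $w$ by a
uniform vector on the sphere.

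Let $f=\sum_jy_j\psi(\cdot/\delta-j)$, where we keep the terms whose support
meets $[1/2,2]^{d_0-1}$. The supports have bounded overlap, so
$\|f\|_{H^r}\le A\delta^{(d_0-1)/2-r}|y|$ for integers $r\ge0$. By interpolation
this holds for all $r\ge0$. Take $r=(d_0+2)/2$ and apply (F3) to the even
function $(u_1,u')\mapsto|u_1|f(u'/u_1)$. Its reproducing kernel norm is at most
$A\delta^{-3/2}|y|$. By duality, the kernel in (F3), evaluated at $p^z$ and
$q^z$, dominates $a\delta^3$ times the covariance of the $z$-th term of
$\zeta_\delta$. This proves the first claim.

The vector $v(y)=(\psi(y-j))_j$ has boundedly many nonzero entries. The two
identities for $\psi$ then give
$|tv(y)-t'v(y')|\asymp|t-t'|+\min\{1,|y-y'|\}$ for $t,t'$ in any compact subset
of $(0,\infty)$. Together with \eqref{eq:connect}, this yields \eqref{eq:incr}.
\end{proof}

To treat all $k$ together, put $\bar g=g$ if $k\ge2$. If $k=1$, put
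$\bar g(p)=Z\cdot p$ with $Z$ standard Gaussian, $\zeta_\delta=\bar g/\delta$ and
$a_0=1$. In both cases $a_0\delta^s\zeta_\delta$ is a component of $\bar g$, and
$\bar g(p)\ne\bar g(q)$ almost surely for distinct $p,q$ in the cone.

Differences of Gaussian maxima are studied in general in \cite{BFS}. The critical
case $\gamma=2$ requires a bound at the exact scale $\delta^s$, which we obtain
by a recursion over scales.

\begin{lemma}[Gap estimate]\label{lem:gap}
Let a finite set $\Gamma\subset Q$ be split into at least two groups. Suppose
that $|\theta(p)-\theta(q)|\ge\delta$ for $p,q$ in different groups, where
$\delta\le1$. Then, for $t>0$, the two largest group maxima of $\bar g$ differ by
at most $t\delta^s$ with probability at most $At$. The constant does not depend
on $\Gamma$ or $\delta$.
\end{lemma}

\begin{proof}
For a centered Gaussian vector $\zeta$ independent of $\bar g$, define
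\[
G(\zeta)=\sup_{y\in\RE^\Gamma}
\bigl\{\E\max_\Gamma(y+\bar g+\zeta)-\E\max_\Gamma(y+\bar g)\bigr\}.
\]
By the Sudakov--Fernique inequality, $G$ is monotone in the variances of the
increments of $\zeta$. Clearly $G(\zeta+\zeta')\le G(\zeta)+\E\max\zeta'$. If
$\zeta$ is a component of $\bar g$, then
\begin{equation}\label{eq:quad}
G(u\zeta)\le2u^2G(\zeta),\qquad0\le u\le1 .
\end{equation}
To see this, write $\bar g=g'+\zeta$ in law. Then $\bar g$ plus an independent
copy of $u\zeta$ has the law of $g'+\sqrt{1+u^2}\,\zeta$. The function
$b\mapsto\E\max(y+g'+b\zeta)$ is convex, and
$(\sqrt{1+u^2}-1)/(\sqrt2-1)\le2u^2$.

We claim that $\omega(\delta)=\delta^{-s}G(a_0\delta^s\zeta_\delta)$ is bounded,
uniformly in $\delta\le1$ and $\Gamma$. For $k=1$ this is \eqref{eq:quad} applied
to a copy of $\bar g$. For $k\ge2$, let $2\le P\le1/\delta$ and introduce the
independent periodic field
\[
\chi(p)=P\sum_{i=1}^D\Bigl(Z_i\cos\frac{\theta_i(p)}{P\delta}
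+Z_i'\sin\frac{\theta_i(p)}{P\delta}\Bigr).
\]
It satisfies $\E\max\chi\le AP$. When $|\theta(p)-\theta(q)|\le P\delta$, its
increment has variance at least $a\delta^{-2}|\theta(p)-\theta(q)|^2$. By
\eqref{eq:incr}, the increments of $\zeta_\delta$ are therefore dominated by
those of $A_1(\zeta_{P\delta}+\chi)$, with $A_1\ge1$ independent of $P$. Fix $P$
so large that $2A_1^2P^{-s}\le1/2$. Then \eqref{eq:quad} with $u=A_1P^{-s}$ gives
\[
\omega(\delta)\le2A_1^2P^{-s}\omega(P\delta)+AP\le\tfrac12\,\omega(P\delta)+AP .
\]
For $\delta\ge1/P$ we have $\omega(\delta)\le a_0\E\sup_Q\zeta_\delta\le A$. The
claim follows by iteration.

Now let $Y$ be constant on each group, with independent standard Gaussian values.
Its increments are dominated by those of $A\zeta_\delta$. Put $\eps=t\delta^s$,
where we may assume that $t$ is small. The claim and \eqref{eq:quad} give
$G(\eps Y)\le At^2\delta^s=At\eps$. On the other hand, given $\bar g$, adding
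$\eps Y$ never decreases the expected maximum. When the gap is at most $\eps$, it
increases it by at least $\eps\,\E(Z_1-Z_2-1)_+=a\eps$. Hence
$a\eps\,\PP(\mathrm{gap}\le\eps)\le At\eps$.
\end{proof}

\begin{proposition}[A two-scale family]\label{prop:family}
There is $a_1>0$ with the following property. If
$8\le m\le N':=\lfloor a_1N\rfloor$, there are images
$x^{\upsilon,\tau}\in\CX_N$, $(\upsilon,\tau)\in I_1\times I_2$, such that
$|I_1|\ge2^{m/8}$, $|I_2|\ge2^{N'/8}$, and
\[
\|x^{\upsilon,\tau}-x^{\upsilon,\tau'}\|_\infty\le AN^{-1/\gamma},\qquad
1-R(x^{\upsilon,\tau},x^{\upsilon',\tau'})\ge
\begin{cases}am^{-2/\gamma}&\text{if }\upsilon\ne\upsilon',\\
aN^{-2/\gamma}&\text{if }\tau\ne\tau'.\end{cases}
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a region that contains the maximum.} Let $p_*=(2,\dots,2)$, and let
$Q_1$ be the set of patches in $Q$ with some entry equal to $1$. For $u$ with
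positive entries, $u_j\mapsto\E\sigma(w\cdot u)^2$ is strictly convex and has
derivative zero at $u_j=0$. By \eqref{eq:rec}, the variance of $\bar g$ is
therefore strictly increasing in every entry; for $k=1$ this is obvious. By
Cauchy--Schwarz, the function
$f_*=\E[\bar g(p_*)\bar g(\cdot)]/\E\bar g(p_*)^2$ satisfies
$\max_{Q_1}f_*<1=f_*(p_*)$. It belongs to the Cameron--Martin space, so
$\CE=\{\sup_Q|\bar g-f_*|<\eta'\}$ has positive probability for every $\eta'>0$.

Choose a small $\eta>0$. Then choose a small $\eta'$ and a small cube $\Theta_0$
around $\theta(p_*)$, so that
\[
V=\{2e^{y-3\eta}(1,\theta):\theta\in\Theta_0,\ |y|\le2\eta\}\subset Q
\]
and the following hold on $\CE$: we have $1/2\le\bar g\le2$ on $V$ and
$\min_V\bar g>\max_{Q_1}\bar g$, and $\log\bar g(1,\cdot)$ oscillates by at most
$\eta$ on $\Theta_0$.

\emph{Step 2: prescribing the law of the maximizer.} Put $\delta_1=am^{-1/D}$ and
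$\delta_2=a(N')^{-1/D}$. In $\Theta_0$ choose a point $\theta_0$, a
$\delta_1$-separated set $\Gamma_1$ of size $m$, and a $\delta_2$-separated set
$\Gamma_2$ of size $N'$, at mutual distances at least $\delta_1$. Let $\pi$
spread mass $1/3$ uniformly on each of the three. As in semi-discrete optimal
transport \cite{AHA}, minimize the convex function
\[
y\mapsto\E\Bigl[\max_\theta\bigl(y_\theta+\log\bar g(1,\theta)\bigr)\Bigm|\CE\Bigr]
-\sum_\theta\pi_\theta y_\theta\qquad\text{subject to }y_{\theta_0}=0 .
\]
It is coercive. It is differentiable, since ties have probability zero. At a
minimizer, each $\theta$ attains the maximum with conditional probability
$\pi_\theta>0$, and this forces $|y_\theta|\le\eta$. Put
$p_\theta=2e^{y_\theta-3\eta}(1,\theta)$. Given $\CE$, the index $\hat\theta$
that maximizes $\bar g(p_\theta)$ has law $\pi$.

\emph{Step 3: the images.} By the Varshamov--Gilbert bound, there are codes
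$I_i\subset\{0,1\}^{\Gamma_i}$ of the stated sizes with relative distance at
least $1/8$. Let $\eps_i=t\delta_i^s$, where $t\le\eta$ is a small constant.
Multiply $p_\theta$ by $1+\eps_1\upsilon_\theta$ for $\theta\in\Gamma_1$, and by
$1+\eps_2\tau_\theta$ for $\theta\in\Gamma_2$. The resulting patches, including
$p_{\theta_0}$, lie in $V$. Paste them at fixed, pairwise non-adjacent places in
an image whose other entries equal $1$. There is room for this if $a_1$ is small.
This defines $x^{\upsilon,\tau}$, and the first bound is clear. Every patch of
this image is a pasted one or belongs to $Q_1$.

\emph{Step 4: separation.} On $\CE$, the multiplications raise $\bar g(p_\theta)$
by at most $2\eps_i$ for $\theta\in\Gamma_i$. Apply Lemma~\ref{lem:gap} twice to
the points $p_\theta$. The first time, use the scale $\delta_1$, with $\Gamma_2$
as one group and all other points as singletons. The second time, use the scale
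$\delta_2$ and only singletons. For small $t$ we obtain an event
$\CE'\subset\CE$ with $\PP(\CE'\mid\CE)\ge47/48$, on which the maximum of
$\bar g$ over $S(x^{\upsilon,\tau})$ is attained at the index $\hat\theta$ for
all $\upsilon,\tau$.

Define $\bar\Phi$ as $\Phi$, with $\bar g$ in place of $g$. Let $x,x'$ be two of
the images whose $i$-th code words differ. With probability at least
$\PP(\CE)/48$, the event $\CE'$ occurs and the two words differ at $\hat\theta$.
Hence $\|\bar\Phi(x)-\bar\Phi(x')\|\ge a\eps_i$. On
$\CE'\cap\{\hat\theta=\theta_0\}$ we have $\bar\Phi(x)=\bar\Phi(x')\ge1/2$. So,
for every real $u$,
\[
\|\bar\Phi(x)-u\bar\Phi(x')\|\ge\max\{a|1-u|,\ a\eps_i-A|1-u|\}\ge a\eps_i .
\]
The same bound holds for $\Phi$. Indeed, when $k=1$ the integrand is homogeneous
in $w$, whose density is bounded below near zero. Minimizing over $u$ gives
$1-R(x,x')^2\ge a\eps_i^2$. Finally, $\eps_1\asymp m^{-1/\gamma}$ and
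$\eps_2\asymp N^{-1/\gamma}$.
\end{proof}

\subsection{Lower bounds on the number of channels}\label{sec:lower}

Let $L>k$ and write $\kappa_*(t)=\sum_jb_jt^j$. We have $\kappa(0)=1/\pi$,
$\kappa'(0)=1/2$ and $\kappa''(t)=\pi^{-1}(1-t^2)^{-1/2}$. So all $b_j$ are
nonnegative, and $b_j\ge aj^{-5/2}$ for even $j\ge2$. Also
$\kappa(1)=\kappa'(1)=1$, and the chain rule gives
$1-\kappa_*'(t)\le A\sqrt{1-t}$. Taking $t=1-1/J$ yields
$\sum_{j>J}jb_j\le AJ^{-1/2}$.

By \eqref{eq:kernel}, we may write $U=\mathsf v\cdot(Y_{\le J}+Y_{>J})$, where
$\mathsf v=2^{(k-L)/2}\|\Phi\|\asymp1$. The two fields are independent and
Gaussian, with covariances $\sum_{j\le J}b_jR^j$ and $\sum_{j>J}b_jR^j$. Writing
$R=R(x,y)$, the bounds on $b_j$ give
\begin{equation}\label{eq:tail}
\begin{aligned}
0\le\E[Y_{>J}(x)Y_{>J}(y)]&\le AJ^{-3/2}R^J,\\
\E(Y_{>J}(x)-Y_{>J}(y))^2&\asymp J^{-3/2}\min\{1,J(1-R)\}.
\end{aligned}
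\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:width}(i)]
Use Proposition~\ref{prop:family} with $m=\lfloor N^\beta\rfloor$, and take
$J=\lfloor a_2N^\lambda\rfloor$ with $a_2\le1$. For each $\upsilon$, Sudakov's
minoration and \eqref{eq:tail} give
\[
\E\max_\tau Y_{>J}(x^{\upsilon,\tau})\ge
a\sqrt N\min\{J^{-3/4},J^{-1/4}N^{-1/\gamma}\}\ge a\,a_2^{-1/4}.
\]
Fix $a_2$ so small that this exceeds $1+2/\inf\mathsf v$. Consider
\[
H=\frac1{|I_1|}\sum_{\upsilon}\max_\tau Y_{>J}(x^{\upsilon,\tau})
=\max_{\tau(\cdot):I_1\to I_2}\ \frac1{|I_1|}\sum_\upsilon
Y_{>J}(x^{\upsilon,\tau(\upsilon)}).
\]
Note that $Jm^{-2/\gamma}\asymp N^\beta$. By \eqref{eq:tail}, each Gaussian
variable in the last maximum has variance at most
\[
A\bigl(2^{-m/8}+\exp(-aJm^{-2/\gamma})\bigr)\le A\exp(-aN^\beta).
\]
If $|\mathsf vY_{>J}|\le2$ on the family, then $H\le\E H-1$. Anderson's
inequality and Gaussian concentration now give $a_3>0$ such that, for large $N$,
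\begin{equation}\label{eq:small}
\sup_f\PP(\|U-f\|_\infty\le2)\le\PP(H\le\E H-1)\le\exp\bigl(-e^{a_3N^\beta}\bigr).
\end{equation}

We conclude by counting, as in the lower bounds for quantization in \cite{DFMS}.
The network has at most $An^2$ weights. Let $\mathcal G$ be the set of functions
it computes when all weights lie in $[-nN,nN]$. Then
$\PP(F_n\notin\mathcal G)\le An^2(nN)^{-4}\to0$. On this box, the map from the
weights to $C(\CX_N)$ is $(nN)^A$-Lipschitz. So $\mathcal G$ is covered by
$\exp(An^2\log(nN))$ unit balls. If $n\le\exp(a_3N^\beta/3)$, then
\eqref{eq:small} gives $\PP(\dist(U,\mathcal G)<1)\to0$. The test function
$\varphi=1\wedge\dist(\cdot,\mathcal G)$ shows that $\DD(n,N)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform} for $\gamma\ge2$]
Here $L=k$ is allowed. Use Proposition~\ref{prop:family} with $m=8$, fix
$\upsilon$ and $\tau_0$, and put
\[
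\varphi(f)=1\wedge\Bigl(\tfrac12N^{1/\gamma-1/2}
\max_\tau\bigl(f(x^{\upsilon,\tau})-f(x^{\upsilon,\tau_0})\bigr)\Bigr).
\]
This function takes values in $[0,1]$, and it is $1$-Lipschitz because
$\gamma\ge2$. By \eqref{eq:metric}, the increments of $U$ between distinct
images $x^{\upsilon,\tau}$ have standard deviation of order $N^{-1/\gamma}$.
Sudakov's minoration and Gaussian concentration give $\varphi(U)\ge a$ with
probability tending to one. By \eqref{eq:lipF},
$\varphi(F_n)=O_\PP(\sqrt{n/N}+n^{-1/2})$, which tends to zero.
\end{proof}

\subsection{Low-rank approximation of the limit}\label{sec:rank}

The entropy bound \eqref{eq:entPhi} gives too weak a control of the linear
dimension of $\Phi(\CS)$. To improve it, we show that the maximum of $g$ over $S$
can be computed from few questions about $S$.

\begin{lemma}\label{lem:rank}
For every $\eta>0$ and all large $N$, there is a subspace $E\subset L^2(\PP)$
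with $\dim E\le\exp(N^\eta)$ and $\sup_{S\in\CS}\dist(\Phi(S),E)\le N^{-2}$.
\end{lemma}

\begin{proof}
If $k=1$, then $\Phi(S)/|w|$ is a uniformly Lipschitz function of $w/|w|$.
Piecewise constant approximation on the sphere gives $\dim E\le AN^{2D}$. From
now on let $k\ge2$.

\emph{Step 1: there are few near-maximizers.} Fix $S$ and
$\delta\in[N^{-3},1]$. We claim that, outside an event of probability
$Ae^{-\log^2N}$, the directions of the points of
\[
S^\delta=\{p\in S:g(p)\ge\max\nolimits_Sg-\delta^{3/2}\}
\]
are covered by $e^{A\sqrt{\log N}}$ sets of diameter $A\delta$.

Write $g=g'+a_0\delta^{3/2}\zeta_\delta$ and fix $z$. Tile $\RE^{d_0-1}$ by the
cubes $\delta(j+[-\frac12,\frac12)^{d_0-1})$, and keep those that meet
$\theta^z(S)$. There are at most $N^A$ of them. Split them into boundedly many
classes, so that $\psi(\cdot/\delta-j)$ vanishes on the other cubes in the class
of $j$. Fix a class and condition on everything except its coefficients $Z_j^z$.
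Let $X_j$ be the maximum of $g$ over the points $p\in S$ with $\theta^z(p)$ in
cube $j$. The $X_j$ are then independent, and $X_j$ is a continuous increasing
function of $Z_j^z$ with slope at least $a\delta^{3/2}$.

For fixed $A'$ and $A''$, a standard Gaussian $Z$ satisfies
$\PP(Z>u-A')\le e^{A\sqrt{\log N}}\PP(Z>u)+N^{-A''}$ for all real $u$. Hence
$\mu(y)=\sum_j\PP(X_j>y)$ satisfies
\[
\mu(y-\delta^{3/2})\le e^{A\sqrt{\log N}}\mu(y)+1 .
\]
A class with at most $\log^2N$ cubes needs no argument. Otherwise choose $y$ with
$\mu(y)=\log^2N$. Then $\max_jX_j>y$ except with probability $e^{-\log^2N}$. By
Chernoff's bound, with the same exceptional probability, at most
$e^{A\sqrt{\log N}}$ of the $X_j$ exceed $y-\delta^{3/2}$. Thus
$\theta^z(S^\delta)$ meets at most $e^{A\sqrt{\log N}}$ cubes for each $z$. The
claim follows from \eqref{eq:connect}.

\emph{Step 2: a search procedure.} A \emph{query} consists of a dyadic cell
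$\Delta$ of $\Theta$ with side $t\ge N^{-2}$, and a vector
$v\in N^{-4}\mathbb Z^d\cap[-N,N]^d$. Its \emph{answer} is
$\max\{v\cdot p:p\in S,\ \theta(p)\in\Delta\}$, rounded to $N^{-4}\mathbb Z$, or
$-\infty$ if the set is empty. There are at most $N^A$ pairs of a query and an
answer.

Fix $r<3/2$ close to $3/2$, and suppose that $[g]_{1/2,r,0}\le\log N$. By
Proposition~\ref{prop:reg}(i), this fails with probability at most
$Ae^{-a\log^2N}$. By the second-difference characterization of H\"older spaces,
$g$ then has $C^{1,r-1}$ norm at most $A\log N$ on $[1/2,2]^d$. To query a cell
$\Delta$ with center $\theta_\Delta$, we take $v$ nearest to
$\nabla g(1,\theta_\Delta)$. By homogeneity and Taylor's formula, the answer is
within $e_t=At^r\log N$ of $\max\{g(p):p\in S,\ \theta(p)\in\Delta\}$.

Start from the cell $\Theta$. At each level, query the children of the surviving
cells, and keep those whose answer is within $2e_t$ of the best answer. At the
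last level, output the positive part of the best answer. Abort, with output $0$,
if $[g]_{1/2,r,0}>\log N$ or if more than $N^{\eta/2}$ cells survive at some
level. Call the output $\tilde\Phi(S)$.

The cell of the maximizer always survives. So the error is
$O(N^{-2r}\log N)$ unless we abort. Every surviving cell meets
$\theta(S^\delta)$, where $\delta^{3/2}=4e_t$. If $\delta>1$, the whole level has
only $(\log N)^A$ cells. Otherwise, Step~1 bounds the number of survivors by
$e^{A\sqrt{\log N}}(A\delta/t)^D$. This is less than $N^{\eta/2}$ when $r$ is
close enough to $3/2$. Thus the probability of aborting decays faster than every
power of $N$, uniformly in $S$. Since $\Phi(S)$ is bounded in $L^4$, we get
$\|\Phi(S)-\tilde\Phi(S)\|\le N^{-2}$.

\emph{Step 3: the dimension.} A run makes at most $AN^{\eta/2}\log N$ queries.
So there are at most $\exp(N^\eta)$ possible lists $\mathsf t$ of queries with
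their answers. Let $o_{\mathsf t}(g)$ be the output if $\mathsf t$ is a complete
run of the procedure for $g$, and $0$ otherwise. Then
\[
\tilde\Phi(S)=\sum_{\mathsf t}o_{\mathsf t}(g)\,
\one\{S\text{ gives the answers listed in }\mathsf t\}.
\]
The indicators are not random. Take for $E$ the span of the $o_{\mathsf t}(g)$.
\end{proof}

\begin{proposition}[Quantization of the limit]\label{prop:quant}
Let $L>k$, $\gamma\ge2$ and $0<\eta<1$. For large $N$ there is a finite set $\CC$
of bounded functions on $\CX_N$ such that
$\log|\CC|\le\exp(N^{\beta+4\eta})$ and $\E\dist(U,\CC)\to0$.
\end{proposition}

\begin{proof}
By \eqref{eq:metric} and Dudley's bound, rounding $x$ to a grid of mesh
$\eps\le N^{-2}$ changes $U$ by at most $A\eps\sqrt{N\log(1/\eps)}\to0$ in
expected sup norm. We may thus work on the grid of mesh $N^{-2}$, which has at
most $e^{AN\log N}$ points. On this grid, a centered Gaussian field with
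variances $o(1/(N\log N))$ is negligible in expected sup norm.

Let $J=\lceil N^{\lambda+\eta}\rceil$, and let $\gamma'>\gamma$ be close to
$\gamma$. If $\lambda=2/3$, then $Y_{>J}$ is negligible by the variance bound in
\eqref{eq:tail}. If $\lambda=2-4/\gamma$, we use instead that its increments have
standard deviation at most $AJ^{-1/4}\|\Phi(x)-\Phi(y)\|$. By \eqref{eq:entPhi},
\begin{align*}
\E\max|Y_{>J}|&\le AJ^{-3/4}+AJ^{-1/4}\int_0^A
\min\{\eps^{-\gamma'},N\log N\}^{1/2}\,d\eps\\
&\le AJ^{-1/4}(N\log N)^{1/2-1/\gamma'}\longrightarrow0 .
\end{align*}

Next write $Y_{\le J}(x)=\sum_{j\le J}\sqrt{b_j}\,G_j(u(x)^{\otimes j})$, where
$u=\Phi/\|\Phi\|$ and the $G_j$ are independent isonormal processes. By
Lemma~\ref{lem:rank}, $u(x)$ is within $AN^{-2}$ of a unit vector
$\tilde u(x)\in E$. Since $\sum_jjb_j=1$, replacing $u$ by $\tilde u$ produces an
error of variance at most $AN^{-4}$.

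Let $r=J^{-1/(\gamma+2)}$. By \eqref{eq:entPhi}, the vectors $\tilde u(x)$ are
covered by $\exp(Ar^{-\gamma'})$ balls of radius $r$ centered at unit vectors of
$E$. In the ball with center $u_0$, write $\tilde u=tu_0+v$, where $v\perp u_0$
and $|v|\le r$. Expand $\tilde u^{\otimes j}$, and discard the terms with more
than $l=\lceil6Jr^2\rceil$ factors $v$. The terms are orthogonal, so the
discarded part has squared norm $\PP(\mathrm{Bin}(j,|v|^2)>l)\le2^{-l}$. This is
negligible, because $l$ grows as a power of $N$.

For each ball, the remaining tensors lie in a space of dimension at most
$(J+1)(1+J\dim E)^l$. Moreover
$Jr^2=r^{-\gamma}=J^{\gamma/(\gamma+2)}\le AN^{\beta+\eta}$. So, up to a
negligible error, $U(x)=Z\cdot f(x)$ with $|f(x)|\le A$, where $Z$ is a standard
Gaussian vector of dimension $K\le\exp(N^{\beta+3\eta})$. To obtain $\CC$, let
$Z$ range over an $N^{-1}$-net of the ball of radius $N\sqrt K$.
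\end{proof}

\subsection{Gaussian approximation above the critical width}\label{sec:upper}

We use the following standard consequence of Lindeberg's replacement and Gaussian
interpolation. Let $X=n^{-1/2}\sum_cW_cf_c$, where the $f_c$ are deterministic
vectors and the $W_c$ are independent weights. Let $Y$ be a centered Gaussian
vector. Suppose that $\Xi$ is smooth, with $\sum_{i,j}|\partial_{ij}\Xi|\le B$
and $\sum_{i,j,l}|\partial_{ijl}\Xi|\le B$. Then, with entrywise sup norms,
\begin{equation}\label{eq:lind}
|\E\Xi(X)-\E\Xi(Y)|\le AB\Bigl(\|\Cov X-\Cov Y\|_\infty
+n^{-3/2}\sum_c\|f_c\|_\infty^3\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:width}(ii)]
After decreasing $\eta$, we may assume that $\eta<1$ and
$\log n\ge N^{\beta+5\eta}$. Let $T$ be the grid of mesh $1/n$ in $\CX_N$, and
let $\CC$ be given by Proposition~\ref{prop:quant}. Then $N$, $\log|T|$ and
$\log|\CC|$ are all $n^{o(1)}$. Below, sup norms are taken over $T$ and over the
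spatial positions.

\emph{Step 1: conditional covariances.} Symmetrization and the sub-Gaussian
maximal inequality give
$\E\|h_1^{(\ell+1)}\|_\infty^4\le A\log^2(2N|T|)\,\E\|h_1^{(\ell)}\|_\infty^4$.
Hence all these moments are $n^{o(1)}$. Let $\hat\CK^{(\ell+1)}$ be the
covariance of $h_1^{(\ell+1)}$ given $\CF_\ell$, and let $\CK^{(\ell+1)}$ be the
covariance of its Gaussian limit. We show by induction that, for some
$\alpha_\ell>0$,
\begin{equation}\label{eq:cov}
\|\hat\CK^{(\ell+1)}-\CK^{(\ell+1)}\|_\infty=O_\PP(n^{-\alpha_\ell}),
\qquad 1\le\ell\le L .
\end{equation}

Given $\CF_{\ell-1}$, the matrix $\hat\CK^{(\ell+1)}$ is an average of $n$
i.i.d.\ matrices with entries bounded by $\|h_c^{(\ell)}\|_\infty^2$. By the same
two inequalities, its expected distance from its conditional mean is at most
$n^{-1/2+o(1)}$. For $\ell=1$ this mean is $\CK^{(2)}$.

For $\ell\ge2$, an entry of the mean is
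$\E[\Xi(h_1^{(\ell)}(x),h_1^{(\ell)}(y))\mid\CF_{\ell-1}]$. The corresponding
entry of $\CK^{(\ell+1)}$ is the expectation of $\Xi$ under the Gaussian law with
covariance $\CK^{(\ell)}$. Here $\Xi$ depends on at most $2N$ variables. It is an
average of products of two nonnegative functions that vanish at zero and are
$1$-Lipschitz for the sup norm. Truncate both factors at height $B\ge1$, and
mollify at scale $B^{-2}$. This changes $\Xi(z)$ by at most
$AB^{-1}(1+\|z\|_\infty^3)$, and bounds the sums of derivatives by $(BN)^A$. By
\eqref{eq:lind}, the two entries differ by at most
\[
O_\PP(n^{o(1)})\bigl(B^{-1}+B^A(n^{-\alpha_{\ell-1}}+n^{-1/2})\bigr),
\]
uniformly over the entries. Taking for $B$ a small power of $n$ proves
\eqref{eq:cov}.

\emph{Step 2: test functions.} Let $\varphi$ be as in the definition of $\DD$.
Extend it to a $1$-Lipschitz map from the bounded functions on $\CX_N$ to
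$[0,1]$. Rounding $x$ to $T$ changes $F_n$ and $U$ by $o_\PP(1)$ in sup norm, by
\eqref{eq:lipF} and the proof of Proposition~\ref{prop:quant}. We may therefore
regard $\varphi$ as a function on $\RE^T$. Put
\[
\varphi^*(f)=\min_{e\in\CC}\Bigl\{\varphi(e)+\max_{x\in T}|f(x)-e(x)|\Bigr\},
\qquad\text{so that}\qquad
\varphi\le\varphi^*\le\varphi+2\dist(\cdot,\CC).
\]
We smooth this min--max statistic in the manner of \cite{CCK,PT}, by setting
\[
\Xi(f)=-\frac1B\log\sum_{e\in\CC}\exp(-B\varphi(e))
\Bigl(\sum_{x\in T}2\cosh\bigl(B(f(x)-e(x))\bigr)\Bigr)^{-1},\qquad B\ge1 .
\]
Then $|\Xi-\varphi^*|\le B^{-1}\log(2|T||\CC|)=n^{o(1)}/B$. By the chain rule,
the sums of the absolute second and third derivatives of $\Xi$ are at most
$AB^2$. Take for $B$ a small power of $n$, and apply \eqref{eq:lind} given
$\CF_L$. Together with \eqref{eq:cov}, this gives
\begin{align*}
\E[\varphi(F_n)\mid\CF_L]&\le\E[\varphi^*(F_n)\mid\CF_L]
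\le\E\varphi^*(U)+o_\PP(1)\\
&\le\E\varphi(U)+2\,\E\dist(U,\CC)+o_\PP(1),
\end{align*}
with errors that do not depend on $\varphi$. Since $0\le\varphi\le1$,
Proposition~\ref{prop:quant} yields $\E\varphi(F_n)\le\E\varphi(U)+o(1)$,
uniformly in $\varphi$. The same bound for $1-\varphi$ shows that
$\DD(n,N)\to0$.
\end{proof}

\end{document}
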